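# Continuum-marginal optimal transport: the sharp rate of the deterministic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fast the optimal paths of continuum-marginal optimal transport can be approximated. We assume a bound on the minimal kinetic energy and on the time integral of the Fisher information of the marginals. We consider the Nelson diffusion with noise $\varepsilon$, and processes with the exact marginals whose energy exceeds the minimum by at most $\varepsilon^2$. In every dimension $d\ge2$, the worst-case probability that such a process leaves a fixed neighborhood of the optimal path with the same starting point has exact order $(\log\log(1/\varepsilon))^{-2}$. The lower bound is attained by smooth, compactly supported densities that depend on $\varepsilon$. The upper bound needs no further regularity and allows the density to vanish.

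## 1 Introduction

Benamou and Brenier (2000) described quadratic optimal transport as the motion of least kinetic energy between two distributions. When the density $p(t,\cdot)$ is prescribed at every time, one obtains the *continuum-marginal* problem of Mikami (2021):

$$\text{minimize }\int_0^T\!\!\int_{\mathbb R^d}|u|^2p\,dx\,dt\quad\text{subject to }\ \partial_tp+\operatorname{div}(pu)=0.$$

Nakano (2026) introduced a kernel penalty for this problem and proved that near-minimizers converge to the optimal field $u^*$ in $L^2(p\,dt\,dx)$ as the penalty weight grows. Following Mikami, that paper treats the problem as the deterministic limit of the Nelson problem, in which the particles also diffuse. It interprets the optimal paths as Monge maps in continuous time.

**From velocities to paths.** In trajectory inference one wants to know where a given particle goes. This raises two questions. How small must the noise be before a Nelson process is nearly determined by its starting point? How small must the energy gap be before a feasible field has nearly the right trajectories?

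We study both under the finite-energy condition of Carlen (1984), which bounds the kinetic energy and the integrated Fisher information. Under this condition the Nelson drift with noise $\varepsilon$ is within $O(\varepsilon^2)$ of $u^*$ in $L^2(p\,dt\,dx)$. We show that the paths can converge far more slowly.

**Related work.** The zero-noise theorem quoted by Nakano (2026, Section 2) gives convergence of the values and optimality of limit points, without a rate. Boubel and Juillet (2021) study canonical optimal processes on the line. Minimax estimation of the field $u^*$ is studied in arXiv:2612.36014.

*Flows of rough fields.* For Sobolev fields of exponent greater than one and bounded compression, Crippa and De Lellis (2008) quantified the theory of DiPerna and Lions (1989), with stability of order $1/\log(1/\varepsilon)$. Bouchut and Crippa (2013) treated gradients that are singular integrals of $L^1$ functions. These results do not apply here, since Carlen's condition controls neither the gradient nor the divergence of $u^*$. For the related Bohmian velocity, Teufel and Tumulka (2005) construct trajectories when the current is $C^1$.

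*Mixing.* The exponential mixers of Alberti, Crippa and Mazzucato (2019) show that the logarithm in the Sobolev theory is necessary. Bou-Rabee and Cooperman (2026) obtained superexponential mixing when the cost is the $L^1$ norm of the velocity gradient. These flows are incompressible and leave the uniform marginal unchanged, so they are not optimal for our problem.

We know of no earlier upper or lower rate for the paths under Carlen's condition.

**Our contribution.** Suppose that the minimal energy and the integrated Fisher information sum to at most $\mathcal A$. For $d\ge2$ and small $\varepsilon$, both questions have the same answer. The worst-case probability of a path error of fixed size lies between

$$\frac{c\,\mathcal A}{(\log\log(1/\varepsilon))^{2}}\qquad\text{and}\qquad\frac{C_d\,\mathcal A}{(\log\log(1/\varepsilon))^{2}}.$$

Thus a failure probability $\alpha$ can require $\varepsilon\le\exp(-\exp(c\sqrt{\mathcal A/\alpha}))$.

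The lower bound uses the fact that the cost of a small deformation is quadratic in its size. A distortion by a factor $\Lambda$, divided among $n$ nested scales, therefore costs only $(\log\Lambda)^2/n$. Stirring weakly in the distorted state and then undoing the distortion produces a strong shear.

Several ingredients are borrowed. That commutators of gradient flows can rearrange a density without changing it is familiar from Otto (2001) and Abdelgalil and Georgiou (2024). Randomly placed shears go back to Pierrehumbert (1994). The upper bound follows Crippa and De Lellis in tracking the separation of two paths with maximal functions. It also uses the wave-function representation of the current (Antonelli and Marcati, 2009) and an elementary form of the div–curl estimate of Coifman, Lions, Meyer and Semmes (1993).

**Outline.** Section 2 formulates the problem and states the results. Section 3 constructs the examples. Section 4 applies the results to the kernel method. The appendices prove the upper bound.

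**Notation.** We write $B_r$ for the ball of radius $r$ about the origin, $L^2(p)$ for $L^2([0,T]\times\mathbb R^d;\mathbb R^d,p\,dt\,dx)$, and
$$\mathcal L(\varepsilon)=(\log\log(1/\varepsilon))^2.$$
Matrices carry the operator norm. The constants $c,C>0$ may change from line to line.

## 2 Problem formulation

Let $\mu=\{\mu_t\}_{0\le t\le T}$ be a weakly continuous family of probability measures with densities $p(t,\cdot)$. Let $\mathcal U_0$ be the set of $u\in L^2(p)$ that satisfy the continuity equation against $C_b^1$ test functions. The problem is

$$V_0(\mu)=\inf_{u\in\mathcal U_0}\|u\|_{L^2(p)}^2.\tag{$P$}$$

Put $v=\nabla p/p$ on $\{p>0\}$, and

$$\mathcal I(\mu)=4\int_0^T\!\!\int|\nabla\sqrt p|^2\,dx\,dt=\|v\|^2_{L^2(p)}.$$

We set $\mathcal I(\mu)=\infty$ unless $\sqrt p\in L^2(0,T;H^1)$. Our only assumption is:

**(H)** $V_0(\mu)+\mathcal I(\mu)\le\mathcal A$, where $0<\mathcal A<\infty$.

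Nakano also requires $\operatorname{div}(pu)\in L^1$. This is automatic for feasible fields under his assumption (A3), which includes $\partial_tp\in L^1$.

The Nelson problem with noise $\sigma$ minimizes $\|b\|_{L^2(p)}^2$ subject to $\partial_tp+\operatorname{div}(pb)=\frac{\sigma^2}2\Delta p$. Let $\mathcal T$ be the closure in $L^2(p)$ of the spatial gradients of $C_0^\infty$ functions. The following facts are standard.

**Proposition 1.** *Assume* (H).

1. *The minimizer $u^*$ of $(P)$ is the only element of $\mathcal U_0\cap\mathcal T$.*
2. *Every absolutely continuous process with marginals $\mu$ and finite energy satisfies*
$$\mathbb E\int_0^T|\dot X_t|^2dt-V_0(\mu)=\mathbb E\int_0^T|\dot X_t-u^*(t,X_t)|^2dt.\tag{2.1}$$
3. *The Nelson minimizer is $u^*+\frac{\sigma^2}2v$.*

*Proof.* The set $\mathcal U_0$ is a translate of $\mathcal T^\perp$, which gives the first claim. The field $\mathbb E[\dot X_t\mid X_t=x]$ lies in $\mathcal U_0$, so its inner product with $u^*$ is $V_0(\mu)$. This gives (2.1). Finally, the Nelson constraint says that $b-\frac{\sigma^2}2v\in\mathcal U_0$, and $v\in\mathcal T$ (see Appendix A). ∎

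For each $\sigma\ge0$, the equation

$$dX_t=\Bigl(u^*+\frac{\sigma^2}2v\Bigr)(t,X_t)\,dt+\sigma\,dW_t$$

has a weak solution with marginals $\mu$. This is the superposition principle, which applies to any weakly continuous probability solution of the continuity or Fokker–Planck equation with drift in $L^2(p)$ (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1; Trevisan, 2016). We call such a solution an *optimal path* if $\sigma=0$, and a *Nelson process* if $\sigma>0$.

More generally, an *$\varepsilon$-solution* is an Itô process $X_t=X_0+\int_0^tb_s\,ds+\sigma W_t$ with marginals $\mu$ such that

$$0\le\sigma\le\varepsilon,\qquad\mathbb E\int_0^T|b_t-u^*(t,X_t)|^2dt\le\varepsilon^2.$$

A Nelson process with noise $\varepsilon\le2/\sqrt{\mathcal A}$ is an $\varepsilon$-solution. By (2.1), so is an absolutely continuous process with marginals $\mu$ and energy at most $V_0(\mu)+\varepsilon^2$.

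**Theorem 1 (upper bound).** *Let $d\ge1$ and $\delta>0$, and assume* (H). *If $\varepsilon\le\varepsilon_0(d,T,\mathcal A,\delta)$, then any two $\varepsilon$-solutions on a common probability space with $X_0=X_0'$ satisfy*

$$\mathbb P\Bigl(\sup_{t\le T}|X_t-X_t'|\ge\delta\Bigr)\le\frac{C_d\,\mathcal A}{\mathcal L(\varepsilon)}.$$

The proof is in Appendix B. Apply the theorem to two optimal paths that are conditionally independent given their common starting point, and let $\varepsilon\to0$. They coincide almost surely. Hence there is a single flow $\Phi$, defined $\mu_0$-a.e., such that every optimal path equals $\Phi_t(X_0)$. We may take $X'_t=\Phi_t(X_0)$ in Theorem 1.

**Theorem 2 (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $T,\mathcal A,\delta>0$, and let $\varepsilon$ be sufficiently small.*

(a) *There is a family $\mu$ satisfying* (H), *with $p\in C_0^\infty([0,T]\times\mathbb R^d)$, whose Nelson processes with noise $\varepsilon$ satisfy*
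$$\mathbb P\bigl(|X_T-G(X_0)|\ge\delta\bigr)\ge\frac{c\,\mathcal A}{\mathcal L(\varepsilon)}\qquad\text{for every Borel map }G.$$

(b) *There are a family $\mu$ satisfying* (H), *with $p\in C_0^\infty([0,T]\times\mathbb R^d)$, and a smooth $\hat u\in\mathcal U_0$ of energy at most $V_0(\mu)+\varepsilon^2$, whose flow $\hat\Phi$ satisfies*
$$\mu_0\bigl(|\hat\Phi_T-\Phi_T|\ge\delta\bigr)\ge\frac{c\,\mathcal A}{\mathcal L(\varepsilon)}.$$

For a fixed family of marginals the error is of smaller order, but the gain can be arbitrarily slow.

**Theorem 3 (a fixed family).** *Let $\delta>0$.*

(a) *For each fixed $\mu$ satisfying* (H), *the probability in Theorem 1 is $o(1/\mathcal L(\varepsilon))$.*

(b) *Let $d\ge2$, and let $\omega(\varepsilon)>0$ tend to zero as $\varepsilon\to0$. There is a family $\mu$ with $V_0(\mu)+\mathcal I(\mu)<\infty$ whose Nelson processes $X^\varepsilon$ satisfy*
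$$\limsup_{\varepsilon\to0}\frac{\mathcal L(\varepsilon)}{\omega(\varepsilon)}\,\mathbb P\bigl(|X_T^\varepsilon-\Phi_T(X_0^\varepsilon)|\ge\delta\bigr)=\infty.$$

*Remark (Scope of the lower bounds).* We compare paths with the same starting point, and claim no lower bound for weak distances between path laws. Each example in Theorem 2 satisfies Nakano's (A3), but we do not bound $\|\partial_tp\|_{L^1}$ uniformly in $\varepsilon$. We do not claim (A3) for the example in Theorem 3.

## 3 Methods

### 3.1 Loops

We work in $\mathbb R^2$ with background density one. Given $\psi\in C_0^\infty((0,\tau)\times\mathbb R^2)$, let $\Phi_t$ be the flow of $\nabla\psi$, and let $\rho_t$ be the density of the image of Lebesgue measure under $\Phi_t$. Define the *cost*

$$\mathcal C(\psi)=\int_0^\tau\!\!\int\Bigl(\rho|\nabla\psi|^2+\frac{|\nabla\rho|^2}{\rho}\Bigr)dx\,dt.$$

We call $\psi$ a *loop* if $\rho_\tau\equiv1$, and we call $\Phi_\tau$ its *return map*.

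Costs add when loops are run in succession, or simultaneously on disjoint supports. Rescaling by $b$, that is, passing to $\psi(t/b^2,x/b)$, multiplies both duration and cost by $b^2$. A loop can be prolonged by rest at no cost. Autonomous flows are always run with a fixed smooth speed profile, so that their concatenations are smooth.

**Lemma 1.** *There are constants $C,c_1>0$ such that, for all large $n$, some loop of duration one, supported in $(-\frac12,\frac12)^2$, satisfies*

$$\mathcal C\le Cn^{-2},\qquad\sup_t\|\Phi_t^{\pm1}-\mathrm{id}\|_{C^2}\le C/n.$$

*Its return map $S$ is linear on $[-c_1,c_1]^2$, and $\partial_1S_2\ge n^{-6}$ there.*

*Proof.* Call a map *elementary* if it is the time-one gradient flow of a smooth potential that is supported in a fixed ball and has $C^4$ norm $O(1/n)$. Inverses and orthogonal conjugates of elementary maps are elementary.

Take $\zeta\in C_0^\infty((-1,1))$ with $\zeta(s)=s^2/2$ near zero, and $\chi\in C_0^\infty((-7,7))$ with $\chi=1$ on $[-6,6]$. Let $h$ be the elementary map with potential $\chi(x_1)\zeta(x_2)/n$. For $|x_1|\le6$ it has the form $h(x)=(x_1,\phi(x_2))$, where $\phi(s)=e^{1/n}s$ near zero.

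Let $Zx=(x_1+x_2/n,x_2)$, with polar decomposition $Z=OP$. Cutting off the potential $x\cdot(\log P)x/2$ gives an elementary map $\tilde P$ equal to $P$ on $B_{10}$. Since $h$ is supported in $B_8$, the map

$$H:=Z^{-1}h^{-1}Zh=\tilde P^{-1}(O^{-1}h^{-1}O)\tilde Ph$$

is a product of four elementary maps. It is the identity for $|x_2|\ge1$, and

$$H^{\pm1}(x)=\bigl(x_1\pm(\phi(x_2)-x_2)/n,\ x_2\bigr)\qquad\text{for }|x_1|\le5.$$

Let $H'$ be obtained from $H$ by exchanging the coordinates, and put $S=H'^{-1}H^{-1}H'H$. On $[-3,3]^2$ this is a composition of four shears, so $\det\nabla S=1$ there. If $|x_1|>2$, the factors $H'^{\pm1}$ act trivially and $S(x)=x$. If $|x_2|>2$, the same holds with $H^{\pm1}$. Thus $S$ preserves area everywhere, and its sixteen elementary factors form a loop.

Near zero the shears are linear with coefficient $\gamma=(e^{1/n}-1)/n\ge n^{-2}$. Multiplying them gives $\partial_1S_2=\gamma^3$. Throughout the loop, $\Phi_t^{\pm1}-\mathrm{id}$ is $O(1/n)$ in $C^2$, and $\nabla\psi$ and $\nabla\rho$ are $O(1/n)$. A fixed rescaling completes the proof. ∎

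### 3.2 Amplification across scales

Fix $q\ge9$, to be chosen in Lemma 3. Put $\Lambda=n^q$, $D=\operatorname{diag}(\Lambda,\Lambda^{-1})$ and $Q=[-\frac12,\frac12]^2$.

**Lemma 2.** *For large $n$ there is a loop of duration three, supported in $B_5$, with*

$$\mathcal C\le C_q\frac{(\log n)^2}{n}$$

*and return map $F=D^{-1}\hat SD$. Here $DQ$ is tiled by congruent rectangles of height $b\ge e^{-4n}$ and width in $[b,2b)$. The map $\hat S$ consists of a centered copy of $S$, rescaled by $b$, in each rectangle, and is the identity elsewhere. At all times,*

$$|\nabla\Phi_t^{-1}|\le e^n,\qquad|\nabla^2\Phi_t^{-1}|\le e^{6n},\qquad|\nabla\log\rho_t|\le e^{5n}.\tag{3.1}$$

*Proof.* Step (i). Let $a=(\log\Lambda)/n$, which tends to zero. The cell of level zero is $Q$. A cell of level $j$ has height $b_j$ and width in $[b_j,2b_j)$. Apply $\operatorname{diag}(e^a,e^{-a})$ about its center. Cut the image into 20 rows and either 20 or 40 columns, so that the pieces again have aspect ratio in $[1,2)$. These pieces are its children. Then $b_{j+1}=e^{-a}b_j/20$, and $b:=b_n=20^{-n}/\Lambda\ge e^{-4n}$.

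Step (ii). By downward induction we assign to each cell of level $j$ a loop of duration $3b_j^2$, supported within distance $5b_j$ of its center. Its return map will be supported in the cell. At level $n$ we rescale the loop of Lemma 1. At level $j<n$, place the center at the origin and do the following.

1. Run the unit-time flow of the potential $a\chi(x)(x_1^2-x_2^2)/2$, rescaled by $b_j$, where $\chi\in C_0^\infty(B_5)$ equals one on $B_4$. This *squeeze* and its inverse are linear and area preserving on $B_{3b_j}$. In particular, the density is then one on that ball.
2. Run the loops of the children in 121 rounds, grouped by their row and column indices modulo 11. The supports in one round are disjoint and lie in $B_{2b_j}$.
3. Undo the squeeze.

The result is a loop of duration $2b_j^2+363b_{j+1}^2\le3b_j^2$. Its return map is the product of the children's return maps, conjugated by the linear squeeze. At level zero this gives $F=D^{-1}\hat SD$.

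Step (iii). The velocity and density gradient created by a squeeze are $O(a/b_j)$, on an area $O(b_j^2)$ and for a time at most $3b_j^2$. While the children run, this density gradient vanishes on their supports. So a cell costs at most $Ca^2b_j^2$ more than its children together. The areas of the cells of each level sum to one. The total cost is therefore at most $Cna^2+Cn^{-2}$.

Step (iv). The same induction shows that at every time

$$\Phi_t=\Sigma_n\circ\cdots\circ\Sigma_0\circ F'.\tag{3.2}$$

Here $F'$ is $F$ with some copies of $S$ omitted. For $j<n$, $\Sigma_j$ is a product of partial or complete squeezes of level $j$ with disjoint supports. The map $\Sigma_n$ is such a product of partial loops of level $n$. In the inductive step, the copies of $S$ that are already complete are moved past the parent's squeeze by conjugation.

Each $\Sigma_j^{-1}$ has first derivative at most $2$ and second derivative at most $C/b$. For $F'^{-1}$ the bounds are $2\Lambda^2$ and $C\Lambda^3/b$. The product of the first-derivative bounds is at most $e^{4n/5}$, so the chain rule gives the first two estimates in (3.1). The third follows from $|\nabla\log\rho_t|\le C/b$. ∎

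### 3.3 Separation of two particles

A *step of order $n$* is the following random loop. Take a square grid of mesh $\ell=e^{-11n}$, with uniformly random orientation and offset. On each square that meets $B_3$, run the loop of Lemma 2 rescaled by $\ell$, again in 121 rounds.

A step lasts $363\ell^2$ and costs at most $C_q(\log n)^2/n$. Its return map, still written $F$, moves points by at most $2\ell$. The factorization (3.2) persists, so (3.1) holds with an extra factor $1/\ell$ in the last two bounds.

Consider the equation

$$dX_t=\Bigl(\nabla\psi+\frac{\sigma^2}2\nabla\log\rho\Bigr)(t,X_t)\,dt+\sigma\,dW_t,\qquad0\le\sigma\le1.\tag{3.3}$$

In Itô's formula for $\Phi_t^{-1}(X_t)$, the transport terms cancel. Over one step, the expected norm of its increment is thus at most $C\sigma\ell e^n+C\sigma^2\ell e^{6n}$. Since $F$ is $2\Lambda^2$-Lipschitz, for large $n$, every grid and every starting point,

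$$\mathbb E|X_{\rm end}-F(X_{\rm start})|\le\sigma e^{-4n}.\tag{3.4}$$

**Lemma 3.** *There are absolute constants $q,C_1$ such that the following holds for large $n$ and $\sigma\le e^{-39n}$. Start two solutions of* (3.3) *in $B_2$ at distance at least $e^{-40n}$, and run $N=\lceil C_1n/\log n\rceil$ independent steps of order $n$. With probability at least $1-1/n$, the solutions end at distance at least $e^{-20n}$, each within $e^{-10n}$ of its start.*

*Proof.* Let $z_i$ be the difference of the solutions after $i$ steps. Call the next step *regular* if both errors in (3.4) are at most $e^{-42n}$ and the first grid coordinate of $z_i$ has modulus at least $n^{-2}|z_i|$. Given the past, a step is irregular with probability at most $2n^{-2}$. A regular step moves each particle by at most $3\ell$, and $3N\ell\le e^{-10n}$.

In grid coordinates, $|\partial_1F_1-1|\le\frac12$ and $|\partial_2F_1|\le\Lambda^{-2}$ everywhere. So if $|z_i|\ge e^{-41n}$, a regular step gives

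$$|z_{i+1}|\ge n^{-3}|z_i|.\tag{3.5}$$

The map $F$ is affine on the rectangles that correspond to $[-c_1,c_1]^2$. There $\partial_1F_2\ge\Lambda^2n^{-6}$ and $|\partial_2F_2|\le2$. With conditional probability at least $c_0=c_1^2/2$, the first particle lies in the concentric copy, of half the size, of one such rectangle. It is then farther than $r=e^{-19n}$ from the boundary of the rectangle. If also $e^{-41n}\le|z_i|\le r$ and the step is regular, then

$$|z_{i+1}|\ge(n^{2q-8}-3)|z_i|\ge n^q|z_i|.\tag{3.6}$$

Choose $\theta>0$ with $(1-c_0)e^{3\theta}\le1-c_0/2$. Then choose $q\ge9$ with $e^{-q\theta}\le c_0/4$.

Put $y_i=\log(r/|z_i|)/\log n$, so that $y_0\le21n/\log n$. Let $E_i$ be the event that the first $i$ steps are regular and that $|z_0|,\dots,|z_{i-1}|\ge e^{-41n}$. By (3.5) and (3.6), the numbers $m_i=\mathbb E[e^{\theta y_i};E_i]$ satisfy $m_{i+1}\le(1-c_0/4)m_i+e^{3\theta}$. Hence

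$$m_i\le(1-c_0/4)^ie^{21\theta n/\log n}+C.$$

Markov's inequality gives $\mathbb P(E_i,\ |z_i|<e^{-41n})\le Ce^{-\theta n/\log n}$. If $C_1$ is large, then $m_N\le C$, and the same bound holds for $\mathbb P(E_N,\ |z_N|<e^{-20n})$. The total failure probability is at most $2Nn^{-2}+C(N+1)e^{-\theta n/\log n}\le1/n$. ∎

We call these $N$ steps a *stage of order $n$*. For every choice of grids, a stage costs at most $C\log n$.

### 3.4 Proofs of the lower bounds

*Proof of Theorem 2.* Step (i). Put $n_0=\lfloor\frac1{39}\log(1/\varepsilon)\rfloor$ and $n_{i+1}=\lceil n_i/2\rceil$. Use the stages with $n_i\ge n_*$, in this order. Choose $n_*$, independently of $\varepsilon$, so large that their durations sum to at most $T/3$, their failure probabilities to at most $1/8$, and their displacement bounds to at most $1/2$.

Let $\psi$ first rest, and then run these stages so that they end at time $2T/3$. On $[2T/3,T]$ use a fixed compactly supported potential whose flow dilates $B_2$ by the factor $3\delta e^{40n_*}$. Then $\psi$ is supported in a ball $B_R$, with $R\ge4$ independent of $\varepsilon$. For small $\varepsilon$,

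$$\mathcal C(\psi)\le C\sum_i\log n_i+O(1)\le C_2\,\mathcal L(\varepsilon),\tag{3.7}$$

where $C_2$ is absolute.

Step (ii). Start two solutions of (3.3), with $\sigma=\varepsilon$ and independent noises, at a common uniform point of $B_1$. With probability tending to one, after the initial rest they lie in $B_{3/2}$ and are at least $e^{-40n_0}$ apart.

Since $e^{-20n_i}\ge e^{-40n_{i+1}}$, Lemma 3 applies to the stages in turn. With probability at least $7/8-o(1)$, the solutions are in $B_2$ and at least $e^{-40n_*}$ apart at time $2T/3$. During the fixed final dilation the effect of the noise tends to zero. Hence

$$\mathbb P(|X_T-X_T'|\ge2\delta)\ge\tfrac34.\tag{3.8}$$

By Fubini's theorem we can fix the grids so that (3.8) still holds. The drift vanishes outside $B_R$, so a solution leaves $B_{R+1}$ with probability $o(1)$.

Step (iii). Choose $f(x)=f_1(x_1,x_2)f_2(x_3,\dots,x_d)$, with smooth, compactly supported factors of unit $L^2$ norm. Omit $f_2$ if $d=2$. By dilation we can arrange that $f_1$ is a nonzero constant on $B_{R+1}$ and that $4T\|\nabla f\|_2^2\le\mathcal A/2$. For $x^0$ far along the first axis, set

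$$p(t,x)=m\,\rho_t(x_1,x_2)f(x)^2+(1-m)f(x-x^0)^2.$$

Here $m\in(0,1)$ is chosen so that $mf_1^2$ equals $\vartheta:=\mathcal A/(2C_2\mathcal L(\varepsilon))$ on $B_{R+1}$.

The field $\nabla\psi$, extended independently of $x_3,\dots,x_d$, is feasible. On the support of $p$ it is the gradient of a $C_0^\infty$ function. It is therefore $u^*$, and

$$V_0(\mu)+\mathcal I(\mu)=\vartheta\,\mathcal C(\psi)+4T\|\nabla f\|_2^2\le\mathcal A.$$

Step (iv). Condition on the first two coordinates of $X_0$ lying in $B_1$. This event has probability $\pi\vartheta$, and those coordinates are then uniform on $B_1$. The first two coordinates of a Nelson process agree with the unique solution of (3.3) until they leave $B_{R+1}$.

Given $X_0$, let $\pi(X_0)$ be the probability that this solution ends at distance less than $\delta$ from the projection of $G(X_0)$. By (3.8), the conditional mean of $\pi(X_0)^2$ is at most $1/4$. So that of $\pi(X_0)$ is at most $1/2$. Allowing for the exit probability, we obtain
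$$\mathbb P(|X_T-G(X_0)|\ge\delta)\ge\pi\vartheta/4.$$
This proves (a).

Step (v). For (b), take a divergence-free field $w\in C_0^\infty((0,T/3)\times B_3)$ that equals $\beta(t)e_1$ on $B_2$, where $\beta\ge0$ and $\int\beta=1$. Then $\hat u=\nabla\psi+\varepsilon w$ is feasible. Its excess energy is $O(\vartheta\varepsilon^2)\le\varepsilon^2$.

During the initial rest, $\hat u$ translates $B_1$ by $\varepsilon e_1$, and $\varepsilon\ge e^{-40n_0}$. Repeat Step (ii) with $\sigma=0$ for the pair $x$, $x+\varepsilon e_1$, and fix the grids accordingly. This gives $\mu_0(|\hat\Phi_T-\Phi_T|\ge\delta)\ge3\pi\vartheta/4$. ∎

*Proof of Theorem 3(b).* Choose small $\varepsilon_i\downarrow0$ with $\omega(\varepsilon_i)\le4^{-i}$. Take translates of $f^2$ far apart along the first axis. Stir the $i$th with the potential built for $\varepsilon_i$, at density level $\vartheta_i=2^{-i}/\mathcal L(\varepsilon_i)$. Put the remaining mass on an unstirred translate.

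By (3.7), the energies and the Fisher integrals are summable. The sum of the gradient fields converges in $L^2(p)$, so it lies in $\mathcal U_0\cap\mathcal T$ and is optimal. At noise $\varepsilon_i$, Step (iv) gives probability at least $\pi\vartheta_i/4$. The expression in the theorem is then at least $\pi2^i/4$. ∎

## 4 Consequences for the kernel method

Nakano's objective $J_\lambda$ is the kinetic energy plus $\lambda$ times a penalty that vanishes on feasible fields. Under his assumptions (A1)–(A3) and $V_0(\mu)<\infty$, his Theorem 2 shows that $\inf J_\lambda\uparrow V_0(\mu)$. It also shows that near-minimizers converge to $u^*$ in $L^2(p)$ as $\lambda\to\infty$ and the optimality gap tends to zero.

**Near-minimizers.** The field $\hat u$ of Theorem 2(b) is $2\varepsilon^2$-optimal for $J_\lambda$ for all large $\lambda$, whichever admissible kernel is used. It is smooth and reproduces every marginal exactly, so no test of marginal consistency detects its error. Consequently, any path bound that depends only on $d,T,\delta,\mathcal A$ and the optimality gap is at best of order $1/\mathcal L(\varepsilon)$.

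**Simulation with noise.** Assume (H). Let $\hat u$ be any bounded Borel field with $\|\hat u-u^*\|_{L^2(p)}\le\varepsilon^2$, for instance a sufficiently accurate truncated kernel solution. Let $d\hat X=\hat u(t,\hat X)\,dt+\varepsilon\,dW$ with $\hat X_0\sim\mu_0$. By Girsanov's theorem, the relative entropy of a Nelson law with noise $\varepsilon$ with respect to the law of $\hat X$ is at most

$$\frac1{2\varepsilon^2}\Bigl\|u^*+\frac{\varepsilon^2}2v-\hat u\Bigr\|_{L^2(p)}^2\le(1+\mathcal A)\varepsilon^2.$$

By Pinsker's inequality the two laws differ by $O(\varepsilon)$ in total variation. Hence $\hat X$ approaches $\Phi_t(\hat X_0)$ at the rate of Theorem 1. On the examples of Theorem 2(a) it does no better, for any such $\hat u$.

## 5 Conclusion

Under a bound on kinetic energy and integrated Fisher information, and for $d\ge2$, Nelson processes and near-optimal processes approach the optimal paths at the worst-case rate $(\log\log(1/\varepsilon))^{-2}$. A substantially faster guarantee therefore needs stronger assumptions on the marginals. We have not determined the rate under an additional uniform bound on $\|\partial_tp\|_{L^1}$, or the rate for the noiseless flow of the exact minimizer of $J_\lambda$.

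## Appendix A. Expansion of the optimal velocity

We show that the part of $u^*$ at each dyadic scale is a time derivative, up to square-summable errors. In both appendices $u=u^*$. The constants $c,C$ and those implicit in $O(\cdot)$ depend only on $d$.

Fix a time at which $\sqrt p\in H^1$ and $u$ is an $L^2(\mu_t)$ limit of gradients of test functions. Almost every time qualifies. Put $\mathcal N=\int p(|u|^2+|v|^2)\,dx$.

**Kernels.** Let $\ell_j=2^{-j}$ and $m=d+4$. Define probability densities by

$$\hat\eta_j(\xi)=\prod_{i\ge j}(1+\ell_i^2|\xi|^2)^{-1},\qquad\hat\kappa_j(\xi)=\prod_{i=j}^{j+m-1}(1+\ell_i^2|\xi|^2)^{-1}.$$

Both are mixtures of centered isotropic Gaussians, so they are positive and radially decreasing. They satisfy

$$\eta_j=\kappa_j*\eta_{j+m},\qquad\eta_{j+1}=\eta_j-\ell_j^2\Delta\eta_j,\qquad|\nabla^a\kappa_j|\le C\ell_j^{-a}\kappa_j\quad(a\le3).\tag{A.1}$$

For the last bound, take $j=0$ and write $\kappa_0=G*\zeta$ with $\hat G=(1+|\xi|^2)^{-1}$. Shifting the Fourier contour to $|\operatorname{Im}\xi|=3/2$ gives $|\nabla^a\zeta|\le Ce^{-3|x|/2}$. The Bessel kernel $G$ is integrable and radially decreasing. For $|x|\ge1$ it is comparable to $w(x)=(1+|x|)^{(1-d)/2}e^{-|x|}$. Since $w(x-y)\le Cw(x)e^{5|y|/4}$, we get $|\nabla^a\kappa_0|\le Cw\le C\kappa_0$.

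The same derivative bounds follow for $\eta_j$. Hence convolutions of either kernel with nonnegative functions vary by a bounded factor on balls of radius $O(\ell_j)$. Any $F\ge0$ with this property satisfies $F\le C\eta_j*F$, and therefore

$$\int pF\le C\int(\eta_j*p)F.\tag{A.2}$$

**Local averages.** For $j\ge0$ set

$$p_j=\eta_j*p,\qquad u_j=\frac{\eta_j*(pu)}{p_j},\qquad v_j=\frac{\eta_j*(pv)}{p_j}=\nabla\log p_j,$$

$$U=|u|+\sup_j\frac{\eta_j*(p|u|)}{p_j},\qquad\alpha_j^2=\min_{c\in\mathbb R^d}\frac{\kappa_j*(p_{j+m}|u_{j+m}-c|^2)}{p_j}.$$

Define $V$ and $\beta_j$ from $v$ in the same way. Then

$$\int p\Bigl(U^2+V^2+\sum_j(\alpha_j^2+\beta_j^2)\Bigr)\le C\mathcal N.\tag{A.3}$$

Indeed, the supremum in $U$ is dominated by the centered maximal function of $u$ with respect to $\mu_t$. For any Radon measure on $\mathbb R^d$, that operator is bounded on $L^2$ by a dimensional constant (Mattila, 1995, Theorem 2.19). The minimum in $\alpha_j^2(x)$ is attained at $u_j(x)$, so
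$$\int p_j\alpha_j^2=\int p_{j+m}|u_{j+m}|^2-\int p_j|u_j|^2.$$
The sum over $j$ telescopes, and $\int p_j|u_j|^2\le\mathcal N$ by Jensen's inequality. Now use (A.2).

By dominated convergence, $u_j\to u$ and $v_j\to v$ in $L^2(\mu_t)$. Each $v_j$ is the gradient of a smooth Lipschitz function. By truncation, it is orthogonal to every field $w\in L^2(\mu_t)$ with $\operatorname{div}(pw)=0$. The same is then true of $v$, which proves $v\in\mathcal T$.

Put $e_j=\min(1,\ell_jV)$. Splitting the sum according to whether $\ell_iV\le1$ gives

$$\sum_{i\le j}\frac{e_ie_j}{\ell_i}\le CV.\tag{A.4}$$

The following bounds hold throughout the ball of radius $4\ell_j$ about $x$, with $U,e_j,\alpha_j,\beta_j$ evaluated at $x$:

$$\begin{aligned}
&\ell_j^a|\nabla^ap_j|/p_j\le Ce_j,\quad\ \ell_j^a|\nabla^au_j|\le C\alpha_j,\quad\ \ell_j^a|\nabla^av_j|\le C\beta_j&&(1\le a\le3),\\
&\ell_j^a|\nabla^au_j|\le CU,\quad\ \ell_j^{a+1}|\nabla^av_j|\le Ce_j&&(0\le a\le2).
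\end{aligned}\tag{A.5}$$

They follow from (A.1) and the Leibniz rule. For the bounds with $e_j$, use $\nabla^ap_j=\nabla^a\eta_j*p=\nabla^{a-1}\eta_j*(pv)$. For those with $\alpha_j$, differentiate
$$u_j-c=\frac{\kappa_j*(p_{j+m}(u_{j+m}-c))}{p_j}$$
with $c=u_j(x)$ held fixed. The case of $\beta_j$ is the same.

By the continuity equation,

$$\partial_tv_j=-\nabla(\operatorname{div}u_j+u_j\cdot v_j).\tag{A.6}$$

**Lemma A.1.** *Write*

$$u_{j+1}-u_j=\ell_j^2\,\partial_tv_j+r_j.\tag{A.7}$$

*There are functions $h_j\ge0$ such that $|r_j|+\ell_j|\nabla r_j|\le\ell_jh_j(x)$ on the ball of radius $2\ell_j$ about $x$, and*

$$\sum_j\Bigl(\int ph_j\Bigr)^2\le C\mathcal N^2.$$

*Proof.* Step (i). Put $q_j=\ell_j^2\Delta p_j/p_j$ and $L_j=\Delta u_j+2(v_j\cdot\nabla)u_j$. The second identity in (A.1) gives

$$(1-q_j)(u_{j+1}-u_j)=-\ell_j^2L_j.\tag{A.8}$$

Write $(\operatorname{curl}f)^{ab}=\partial_af^b-\partial_bf^a$, so that $\operatorname{div}\operatorname{curl}=\nabla\operatorname{div}-\Delta$. Let $\omega_j=\operatorname{curl}(p_ju_j)$. Then $\operatorname{curl}u_j=\omega_j/p_j-v_j\wedge u_j$. Combining this with (A.6) and (A.8),

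$$\begin{aligned}r_j={}&q_j^2(u_{j+1}-u_j)-\ell_j^2q_jL_j+\ell_j^2\operatorname{div}(\omega_j/p_j)\\&+\ell_j^2\bigl[\nabla(u_j\cdot v_j)-2(v_j\cdot\nabla)u_j-\operatorname{div}(v_j\wedge u_j)\bigr].\end{aligned}$$

We use (A.5) to bound the contribution of each term to $|r_j|/\ell_j+|\nabla r_j|$. The first contributes $O(Ue_j^2/\ell_j)$, the second $O(V\alpha_j)$, and the bracket $O(V\alpha_j+U\beta_j)$.

For the third term put $\gamma_j=\ell_j\,\kappa_j*|\nabla\omega_{j+m}|/p_j$. Since $\omega_j=\kappa_j*\omega_{j+m}$, this term contributes $O(\gamma_j+e_j|\omega_j|/p_j)$. Moreover $|\omega_j|/p_j\le C(\alpha_j+Ue_j)/\ell_j$. We may therefore take

$$h_j=C\bigl(V\alpha_j+U\beta_j+Ue_j^2/\ell_j+\gamma_j\bigr).$$

The first three terms obey the required bound by (A.3), (A.4) and the Cauchy–Schwarz inequality. By (A.2), it remains to show that

$$\sum_j\ell_j^2\|\nabla\omega_j\|_{L^1}^2\le C\mathcal N^2.\tag{A.9}$$

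Step (ii). By approximation and Fatou's lemma, we may assume in (A.9) that $u=\nabla\varphi$ with $\varphi\in C_0^\infty$. Put $f=\sqrt p\cos\varphi$ and $g=\sqrt p\sin\varphi$. Then
$$\|\nabla f\|_2^2+\|\nabla g\|_2^2\le\mathcal N,\qquad\operatorname{curl}(pu)=2\nabla f\wedge\nabla g.$$
With $\bar f=\eta_j*f$ and $\bar g=\eta_j*g$,

$$\nabla f\wedge\nabla g=\nabla\bar f\wedge\nabla\bar g+\operatorname{curl}\bigl[(f-\bar f)\nabla g-(g-\bar g)\nabla\bar f\bigr].$$

Thus $\ell_j\|\nabla\omega_j\|_1\le C\sqrt{\mathcal N}\,(d_j(f)+d_j(g))$, where
$$d_j(f)=\ell_j\|\nabla^2\bar f\|_2+\ell_j^{-1}\|f-\bar f\|_2.$$
The multipliers applied to $\nabla f$ in $d_j(f)$ are at most $C\min(\ell_j|\xi|,(\ell_j|\xi|)^{-1})$. Plancherel's theorem gives $\sum_jd_j(f)^2\le C\|\nabla f\|_2^2$, and likewise for $g$. This proves (A.9). ∎

## Appendix B. Proof of Theorems 1 and 3(a)

We show that doubling the logarithmic scale of a separation is expensive: outside a rare event, growth from $2^{-2K}$ to $2^{-K}$ consumes at least $c\log K$ of an integrable quantity.

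Below, $C'$ may depend on $d$, $T$ and $\mathcal A$. The spatial derivatives of $p_j$ are continuous and absolutely continuous in time, with time derivatives dominated by an integrable function of $t$. Since $p_j>0$, the chain rule and Itô's formula apply to $v_j$ and $\nabla v_j$.

**Lemma B.1.** *Let $X$ be an $\varepsilon$-solution with $\varepsilon\le\ell_n^2$. Put*

$$Y_t=X_0+\int_0^tu(s,X_s)\,ds,\qquad D_t=Y_t-Y_0-\int_0^tu_n(s,Y_s)\,ds.$$

*With probability at least $1-C'\ell_n^{1/4}$,*

$$\sup_t|X_t-Y_t|\le\ell_n,\qquad\sup_t|D_t|\le\ell_n^{1/4}.\tag{B.1}$$

*Proof.* For $N>n$ put $\xi=\sum_{n\le j<N}\ell_j^2v_j$. By (A.5), $|\xi|\le C\ell_n$ and $|\nabla\xi|\le C\ell_nV$. Identity (A.8) also holds with $v$ in place of $u$. It gives $\ell_j^2\Delta v_j=v_j-v_{j+1}+O(\ell_jV^2)$, and hence $|\Delta\xi|\le C(V+V^2)$.

By (A.7), $u_N-u_n=\partial_t\xi+\sum_{n\le j<N}r_j$. Apply Itô's formula to $\xi(t,X_t)$, and use Doob's inequality, Lemma A.1 and $\mathbb E\int|b_t|^2dt\le C'$. Letting $N\to\infty$ gives

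$$\mathbb E\sup_t\Bigl|\int_0^t(u-u_n)(s,X_s)\,ds\Bigr|\le C'\ell_n.$$

Also $\mathbb E\sup|X-Y|\le C'\ell_n^2$. On the event $\sup|X-Y|\le\ell_n^{3/2}$, we have $|u_n(t,X_t)-u_n(t,Y_t)|\le C\ell_n^{1/2}U(t,X_t)$. The claim follows from Markov's inequality. ∎

For an absolutely continuous path $a$ in a finite-dimensional normed space, let $\operatorname{osc}a$ be the diameter of its range. Then

$$(\operatorname{osc}a)^2\le8\int|a||\dot a|.\tag{B.2}$$

Indeed, if two values are at distance $\Delta$, one of them has norm at least $\Delta/2$. Integrating in arclength from that value gives at least $\int_0^{\Delta/2}(\Delta/2-s)\,ds$.

**Lemma B.2.** *Let $A_0,\dots,A_{k-1}$ be absolutely continuous matrix paths on $[s,t]$, and let $N$ be an integrable matrix path. Put $\Gamma=\int_s^t\sum_{i\le j}|\dot A_i||A_j|$. Suppose that $R\ge1$ and*

$$8k\Gamma\le R^2,\qquad e^{12R}\Gamma+e^{6R}\int_s^t|N|\le1.$$

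*Then every solution of $\dot z=(N+\sum_j\dot A_j)z+f$ satisfies*
$$|z(t)|\le Ce^{6R}\Bigl(|z(s)|+\int_s^t|f|\Bigr).$$

*Proof.* By (B.2), $\sum_j\operatorname{osc}A_j\le R$. Put $S_i=\sum_{j\ge i}|A_j|$, and let $i_0\le k$ be the least index with $S_{i_0}(s)\le2R$. Throughout the interval, $S_{i_0}\le3R$, and $S_i\ge R$ for $i<i_0$. In particular,
$$\int\sum_{i<i_0}|\dot A_i|\le\Gamma/R.$$

Let $G=e^{A_{k-1}}\cdots e^{A_{i_0}}$, so that $|G^{\pm1}|\le e^{3R}$. With $P_{i,\tau}=e^{A_{k-1}}\cdots e^{A_{i+1}}e^{\tau A_i}$,

$$\dot GG^{-1}=\sum_{i\ge i_0}\int_0^1P_{i,\tau}\dot A_iP_{i,\tau}^{-1}\,d\tau,\qquad|P_{i,\tau}^{\pm1}-I|\le e^{S_i}-1.$$

Therefore $|\dot GG^{-1}-\sum_{i\ge i_0}\dot A_i|\le2e^{6R}\sum_i|\dot A_i|S_i$. The norm of the coefficient in the equation for $G^{-1}z$ thus has integral at most

$$e^{6R}\Bigl(\int|N|+\Gamma/R+2e^{6R}\Gamma\Bigr)\le3.$$

Gronwall's inequality completes the proof. ∎

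*Proof of Theorem 1.* Step (i). Take $n=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. Work on the event that (B.1) holds for both processes, and put $z=Y'-Y$.

From now on, each of $U,V,\alpha_j,\beta_j,h_j$ denotes the sum of its values at $(t,X_t)$ and $(t,X_t')$, and $e_j=\min(1,\ell_jV)$. In particular $|\dot Y|,|\dot Y'|\le U$. Set

$$g=U^2+V^2+\sum_j(\alpha_j^2+\beta_j^2),\qquad H_K=1+\sqrt K\,g+\sum_j\min(1,2^{2K-j})\,h_j.$$

Both processes have marginals $\mu$. So (A.3) and Lemma A.1 give

$$\mathbb E\int_0^Tg\le C\mathcal A,\qquad\mathbb E\int_0^TH_K\le C'\sqrt K.\tag{B.3}$$

Let $K$ be large, with $K\le n/16$, and let $K\le k\le2K$. Put $\theta=K^{-1/8}$ and $L=\lceil\frac18\log_2K\rceil$. Consider an interval $[s,t]$ on which $|z|\le\ell_k$, with $|z_s|=\ell_{k+L}$ and $|z_t|=\ell_k$. Steps (ii) and (iii) prove that

$$\int_s^tH_K\le\theta^2\quad\Longrightarrow\quad\int_s^tg\ge c\,\frac{(\log K)^2}K.\tag{B.4}$$

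Step (ii). Assume the left side of (B.4). We first remove the scales $k\le j<n$. Let $a_j(r)=\ell_jv_j(r,Y_r)$. By (A.5)–(A.7),

$$|a_j|\le C\ell_jV,\qquad|\dot a_j|\le CU/\ell_j,\qquad(u_{j+1}-u_j)(r,Y_r)=\ell_j\dot a_j+O\bigl(\ell_j(g+h_j)\bigr).$$

By (B.2), $\operatorname{osc}a_j\le C\theta$ on $[s,t]$.

Put $\tilde a_j=a_j-a_j(s)$ if $|a_j(s)|\ge2\operatorname{osc}a_j$, and $\tilde a_j=a_j$ otherwise. In both cases $|\tilde a_j|\le\min(|a_j|,3\operatorname{osc}a_j)$. Define $\tilde a_j'$ from $Y'$ in the same way, and set

$$\mathcal E=D'-D+\sum_{k\le j<n}\ell_j(\tilde a_j'-\tilde a_j).$$

Since $\ell_n^{1/4}\le\ell_k^2$, we have both $|\mathcal E|\le C\theta\ell_k$ and $|\mathcal E|\le C\ell_k^2(1+V)$.

Let $M=\int_0^1\nabla u_k(r,Y+\tau z)\,d\tau$. The segment lies within $2\ell_k$ of $X$, so $|M|\le CU/\ell_k$. Hence $|M\mathcal E|\le C\ell_kH_K$. It follows that $\tilde z=z-\mathcal E$ satisfies

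$$\dot{\tilde z}=M\tilde z+f,\qquad|f|\le C\ell_kH_K.\tag{B.5}$$

Step (iii). For $j<k$ put $A_j=\ell_j^2\int_0^1\nabla v_j(r,Y+\tau z)\,d\tau$. Differentiating (A.7) in space and summing over $j<k$ gives $M=N+\sum_{j<k}\dot A_j$, with

$$|N|\le C\Bigl(U+\sum_{j<k}(h_j+U\beta_j)\Bigr)\le CH_K.$$

By (A.5) and (A.6),

$$|A_j|\le C\min(\ell_j\beta_j,e_j),\qquad|\dot A_i|\le C(\alpha_i+Ue_i)/\ell_i.$$

Using (A.4), we find

$$\sum_{i\le j}|\dot A_i||A_j|\le C\sum_{i\le j}2^{i-j}\alpha_i\beta_j+CUV\le Cg.$$

Take $R=\frac1{100}\log K$. If the conclusion of (B.4) fails with a sufficiently small $c$, then $8k\Gamma\le R^2$. The other hypothesis of Lemma B.2 then holds for large $K$, because $\int|N|\le CK^{-1/4}$. Applying that lemma to (B.5) yields

$$(1-C\theta)\ell_k\le|\tilde z_t|\le CK^{6/100}\theta\,\ell_k.$$

This is impossible for large $K$, which proves (B.4).

Step (iv). Let $K$ range over the powers of two in $[\sqrt n,n/16]$. By (B.3), outside an event of probability $C'n^{-1/16}$ we have $\int_0^TH_K\le K^{5/8}$ for all these $K$.

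Suppose in addition that $\sup|X-X'|\ge\delta$. For large $n$, $|z|$ starts at zero and reaches $2^{-\sqrt n}$. Let $\tau_k$ be the first time at which $|z|=\ell_k$.

The interval $[\tau_{2K},\tau_K]$ contains $\lfloor K/L\rfloor$ non-overlapping intervals $[\tau_{k+L},\tau_k]$. At most $K^{7/8}$ of them violate the hypothesis of (B.4). Consequently

$$\int_{\tau_{2K}}^{\tau_K}g\ge c\log K.$$

Summing over $K$ gives $\int_0^Tg\ge c(\log n)^2$. We have shown that

$$\mathbb P\Bigl(\sup_t|X_t-X_t'|\ge\delta\Bigr)\le\mathbb P\Bigl(\int_0^Tg\ge c(\log n)^2\Bigr)+C'n^{-1/16}.\tag{B.6}$$

Since $(\log n)^2\sim\mathcal L(\varepsilon)$, the theorem follows from (B.3) and Markov's inequality. ∎

*Proof of Theorem 3(a).* By (A.3) there is a fixed nonnegative $F\in L^1(p\,dt\,dx)$ with $g\le F(t,X_t)+F(t,X_t')$. For each $M>0$,

$$\int_0^Tg\le2MT+\int_0^T\bigl[(F-M)^+(t,X_t)+(F-M)^+(t,X_t')\bigr]dt.$$

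By (B.6), the upper limit of $\mathcal L(\varepsilon)$ times the probability in Theorem 1 is at most $C\iint p\,(F-M)^+$. Let $M\to\infty$. ∎
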